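# The Rényi dynamic capacity formula and the exact strong converse exponent of a quantum channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic capacity theorem identifies the rates of classical communication, quantum communication and entanglement that a quantum channel supports with vanishing error. We characterize the optimal fidelity at every rate triple, for every finite-dimensional channel and with catalysts of any size. An explicit optimization over tests bounds the fidelity of $n$ channel uses from above and is attained up to a factor $O(n^5)$. It is also attained up to an additive error $1/n$ after giving up $O(\log n)$ qubits and ebits. From this we obtain the exact strong converse exponent of the whole trade-off. It is the Legendre transform of a regularized, three-parameter Rényi version of the quantum dynamic capacity formula. This formula is additive whenever one of two channels has a classical–quantum complement. The exponent is therefore single-letter for such channels, which include all generalized dephasing channels. We evaluate it for the qubit dephasing channel.

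## 1 Introduction

A noisy quantum channel can be used together with noiseless classical communication, quantum communication and entanglement, each of which may be consumed or generated. Hsieh and Wilde [2] found the region of net rates attainable with vanishing error. Wilde and Hsieh [1] gave a direct catalytic proof of the converse and described the boundary by the quantum dynamic capacity formula. Their theorem does not say how well a code can perform at a given block length, or at rates outside the region. The error term in its converse also grows with the size of the catalysts.

Much more is now known when only one rate is involved. Gupta and Wilde [3] proved an exponential strong converse for entanglement-assisted communication. Exact strong converse exponents were found by Mosonyi and Ogawa [4] for classical–quantum channels, and by Li and Yao [5] with free entanglement. Cheng and Tomamichel [6] and Beigi and Tomamichel [7] recently proved exponential strong converses for the unassisted classical and quantum capacities of all finite-dimensional channels. The exact exponent for private communication appears in [8]. For several simultaneous resources, the one-shot inner and outer bounds of [9, 10] meet in the limit of many uses and vanishing error.

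This paper has three results.

1. For every channel, one optimization problem determines the optimal fidelity of a catalytic code up to a factor polylogarithmic in the channel dimensions (Theorem 1). Its three constraints are one-shot forms of the three inequalities in [1].
2. For every channel and rate triple, we find the exact exponent with which the optimal fidelity decays (Theorem 2). The region of [1] is its zero set. Like that region, the general expression is regularized.
3. No regularization is needed when the complementary channel is classical–quantum (Theorems 3 and 4). These channels form a proper subclass of the Hadamard channels.

Several ingredients come from earlier work. Our converse is a meta-converse in the spirit of [11]. Oufkir and Berta [12] used flattening and matrix concentration to round such bounds into codes for classical messages. The analysis of our second decoder follows the idea of [13]. Complex interpolation was applied to sandwiched divergences in [14], and our additivity proof rests on an inequality of King [15]. To identify the zero set, we adapt the low-degree approximation idea behind the blowing-up method of [7].

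Section 2 collects notation and tools, Section 3 defines the task, and Section 4 states the two general theorems. Sections 5 and 6 prove the direct and converse parts of Theorem 1. Section 7 proves Theorem 2. Section 8 proves additivity, and Section 9 treats dephasing channels.

## 2 Definitions and notation

All systems are finite-dimensional and logarithms are base two. A channel $\mathcal N:A'\to B$ has an isometric extension $V:A'\to BE$. We discard the unused part of $B$, so that $\mathcal N(I)$ is invertible. Put
$$\ell=\log(2|A'||B|),$$
which is $O(n)$ for $n$ uses of a fixed channel. The letter $\kappa$ denotes absolute constants, which may change from line to line.

A *test* is an operator $0\le\Theta\le I$. System subscripts denote marginals, so $\Theta_B=\operatorname{Tr}_A\Theta$. Powers of positive operators are taken on their supports, and $\|X\|_p=(\operatorname{Tr}|X|^p)^{1/p}$. Vectors in $\mathbb R^3$ are ordered componentwise. We write $\mathbf 1=(1,1,1)$ and $|s|=s_1+s_2+s_3$.

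We use the standard inequality
$$X_{AB}\le |A|\,I_A\otimes X_B\qquad(X_{AB}\ge0),\tag{1}$$
the Alicki–Fannes inequality, and the following results.

**(F1) Gaussian series** [16, Section 4.1]. Let $Y=\sum_k g_kY_k$ be a $d_1\times d_2$ matrix, with independent standard real or complex Gaussians $g_k$. Then
$$\mathbb E\|Y\|^2\le2(1+\ln(d_1+d_2))\max\{\|\mathbb EYY^\dagger\|,\|\mathbb EY^\dagger Y\|\}.$$

**(F2) Matrix Chernoff bound** [16, Section 5.1]. For independent $d\times d$ matrices $0\le G_k\le LI$,
$$\mathbb E\Big\|\sum_k G_k\Big\|\le2\Big\|\sum_k\mathbb EG_k\Big\|+L\ln d.$$

**(F3) Trace convexity** [17]. For $Y\ge0$, $0\le b\le1$ and $t>0$, the function $\sigma\mapsto\operatorname{Tr}(Y^{1/2}\sigma^{-b}Y^{1/2})^t$ is convex on positive definite matrices.

**(F4) Approximation of AND** [18]. For fixed $0<\varepsilon<1$ and large $n$, a real polynomial of degree at most $\kappa\sqrt\varepsilon\,n$ approximates the AND of $n$ bits within $2^{-\varepsilon n}$ on every input.

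**(F5) King's inequality** [15]. If $A_x,B_x\ge0$ and $\alpha\ge1$, then
$$\Big\|\sum_xA_x\otimes B_x\Big\|_\alpha\le\Big\|\sum_xA_x\Big\|_\alpha\max_x\|B_x\|_\alpha.$$
Indeed, the Lieb–Thirring inequality bounds the $\alpha$th power of the left side by $\sum_x\operatorname{Tr}[A_x(\sum_yA_y)^{\alpha-1}]\operatorname{Tr}B_x^\alpha$.

## 3 The information processing task

We use the catalytic protocol of [1]. Alice holds a uniform message $m$ with $M$ values and a system $A_1$ in a maximally entangled state $\Phi_K$, of rank $K$, with a reference $R$. She shares $\Phi_{\tilde J}$ with Bob in $T_AT_B$.

Her encoder outputs the channel input $A'$, a system $S_A$ that she keeps, a letter $l$ with $\tilde M$ values, and a system $A_2$ of dimension $\tilde K$. Bob receives $B$, $l$ and $A_2$, and uses them with $T_B$ to produce $\hat m$, $B_1$ and $S_B$.

The *fidelity* is the probability that $\hat m=m$ and that $RB_1S_AS_B$ passes the test $\Phi_K\otimes\Phi_J$. It tends to one exactly when the error in [1] tends to zero. The net amounts generated are
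$$c=\log(M/\tilde M),\qquad q=\log(K/\tilde K),\qquad e=\log(J/\tilde J).$$
The six dimensions are otherwise unrestricted. The *coordinates* of the code are
$$r=(c+2q,\ q+e,\ c+q+e).\tag{2}$$
This change of variables is invertible, and we apply it to rates as well.

**Definition 1.** Let $r\in\mathbb R^3$ correspond to $(c,q,e)$. Then $F_{\mathcal N}(r)$ is the supremum of the fidelities of codes for one use of $\mathcal N$ whose net amounts are at least $(c,q,e)$.

In these coordinates, the theorem of [1] says that the capacity region $\mathcal C(\mathcal N)$ is the closure of the set of $r$ satisfying
$$nr\le\big(I(AX;B^n),\ I(A\rangle B^nX),\ I(X;B^n)+I(A\rangle B^nX)\big)\tag{3}$$
for some $n$ and some ensemble of pure states on $AA'^n$.

When codes run in parallel, their coordinates add and their fidelities multiply.

**Lemma 1.** (i) If a code has coordinates at least $r+4\cdot\mathbf 1$, then $F_{\mathcal N}(r)$ is at least its fidelity.

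(ii) There is a code that uses no channel, has coordinates $2\cdot\mathbf 1$, and has fidelity $1/4$.

*Proof.* (i) Entanglement distribution, super-dense coding and teleportation have coordinates $(-2,0,0)$, $(0,-2,0)$ and $(0,0,-2)$. Append copies until the excess $x$ over $r$ has $x_2\in[2,4)$ and $x_1,x_3\in[4,6)$. The excesses in $c,q,e$ are then $x_3-x_2$, $(x_2+x_1-x_3)/2$ and $(x_2+x_3-x_1)/2$. All three are positive.

(ii) Alice keeps her input qubit as $S_A$, and Bob prepares $\Phi_2$ on $B_1S_B$. ∎

## 4 The one-shot theorem and the exponent theorem

**Definition 2.** A *family* is a finite ensemble $\{p_x,\psi_x\}$ of pure states on $AA'$, together with tests $\Theta_x$ on $AB$. Its *value* is $\sum_xp_x\operatorname{Tr}\Theta_x\rho_x$, where $\rho_x=\mathcal N(\psi_x)$. It is *feasible for $r$* if
$$\sum_xp_x\operatorname{Tr}_A[\psi_{x,A}\Theta_x]\le2^{-r_1}I_B,\tag{4}$$
$$\Theta_{x,B}\le2^{-r_2}I_B\quad\text{for all }x,\tag{5}$$
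$$\sum_xp_x\Theta_{x,B}\le2^{-r_3}I_B.\tag{6}$$
Let $f_{\mathcal N}(r)$ be the supremum of the values of feasible families.

Compressing $\Theta_x$ to the support of $\psi_{x,A}$ preserves feasibility and value. Thus $|A|\le|A'|$ suffices.

**Theorem 1 (One-shot dynamic capacity).** For every finite-dimensional channel and every $r\in\mathbb R^3$,
$$\frac{f_{\mathcal N}(r)}{\kappa\ell^5}\le F_{\mathcal N}(r)\le f_{\mathcal N}(r).\tag{7}$$
Moreover, for $0<\eta<1$ and $\delta=\kappa\log(2\ell/\eta)$,
$$F_{\mathcal N}(r-\delta\mathbf 1)\ge f_{\mathcal N}(r)-\eta.\tag{8}$$

The shift in (8) costs $\delta/2$ qubits and $\delta/2$ ebits.

**Definition 3 (Rényi dynamic capacity formula).** Let $\mathcal S=\{s\in\mathbb R^3:s\ge0,\ |s|<1\}$. For $s\in\mathcal S$ put
$$\alpha=\frac1{1-|s|},\qquad b=s_1+s_3,\qquad\Gamma=\psi_A^{-s_1/2}\otimes\tau^{-s_2/2}\sigma^{-b/2},$$
and define
$$Z_s(\mathcal N)=\inf_\sigma\sup_\psi\inf_\tau\big\|\Gamma\,\mathcal N(\psi)\,\Gamma^\dagger\big\|_\alpha.\tag{9}$$
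Here $\psi$ is a pure state on $AA'$, and $\sigma,\tau$ are invertible states on $B$. The Rényi dynamic capacity formula is $\log Z_s(\mathcal N)$.

**Theorem 2 (Exact strong converse exponent).** For every finite-dimensional channel, the limit
$$G_s(\mathcal N)=\lim_{n\to\infty}\tfrac1n\log Z_s(\mathcal N^{\otimes n})$$
exists. For every rate triple $(C,Q,E)$, with coordinates $r$, the limit
$$\zeta(r)=\lim_{n\to\infty}-\tfrac1n\log F_{\mathcal N^{\otimes n}}(nr)$$
exists and equals
$$\sup_{s\in\mathcal S}\big\{s_1(C+2Q)+s_2(Q+E)+s_3(C+Q+E)-G_s(\mathcal N)\big\}.\tag{10}$$
The bound $F_{\mathcal N^{\otimes n}}(nr)\le2^{-n\zeta(r)}$ holds for every $n$. Finally, $\zeta(r)=0$ if and only if $r\in\mathcal C(\mathcal N)$.

## 5 Achievable fidelities

Call a family *flat* if all its states are maximally entangled with the same rank $D=|A|\le|A'|$, and $D$ is a power of two. For a flat family, feasibility reads
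$$\Theta_{x,B}\le2^{-u}I,\qquad\sum_xp_x\Theta_{x,B}\le2^{-v}I,\tag{11}$$
where $u=r_2$ and $v=\max\{r_3,r_1-\log D\}$. We first make a family flat and then turn it into a code.

**Lemma 2.** Suppose a family of value $y$ is feasible for $r$.

(a) Some flat family feasible for $r$ has value at least $y/(\kappa\ell^3)$.

(b) Let $0<\eta<1$ and $L=\ell(\ell+1+\log(1/\eta))$. Some flat family feasible for $r-2\log(L/\eta)\mathbf 1$ has value at least $y-4\sqrt\eta$.

*Proof.* Fix one member $|\psi\rangle=\sum_i\sqrt{a_i}\,|ii\rangle$, with $a_i>0$, test $\Theta$ and output $\rho$. Put $k=\lceil\log(|A'|/\eta)\rceil$. By rounding up, choose a probability vector $a'\ge(1-\eta)a$ whose entries are multiples of $2^{-k}$.

For each binary place, take the set of $i$ for which $a_i'$ has digit one. Split it into at most $\ell$ sets whose sizes are powers of two. This gives at most $L$ sets $I_j$, with place values $w_j$, such that $\sum_{j:i\in I_j}w_j=a_i'$. Define
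$$\pi_j=w_j|I_j|,\qquad|\psi_j\rangle=|I_j|^{-1/2}\sum_{i\in I_j}|ii\rangle,\qquad K_j=\sum_{i\in I_j}\frac{\sqrt{(1-\eta)a_iw_j}}{a_i'}|i\rangle\langle i|_A.$$
The $\pi_j$ sum to one, and
$$\sum_jK_j^2\le I,\qquad\sum_jw_jK_j^2\le\psi_A,\qquad\sum_j\sqrt{\pi_j}K_j|\psi_j\rangle=\sqrt{1-\eta}\,|\psi\rangle.\tag{12}$$
Replace the member by the ensemble $\{\pi_j,\psi_j\}$, with tests $\Theta_j=K_j\Theta K_j$ and outputs $\rho_j$. The first two relations in (12) show that (4)–(6) are preserved.

(a) Take $\eta=1/2$. The third relation and Cauchy–Schwarz give
$$\operatorname{Tr}\Theta\rho\le2L\sum_j\pi_j\operatorname{Tr}\Theta_j\rho_j.$$
After every member is replaced, at most $\ell$ ranks occur. Condition on the rank that contributes most to the value, and multiply its tests by the probability of that rank. The resulting family is feasible and has value at least $y/(2L\ell)$.

(b) Let $\Pi_j$ project onto the eigenvalues of $\Theta_j$ exceeding $\eta/L$, so that $\Pi_j\le(L/\eta)\Theta_j$. With $\chi_j=\sqrt{\pi_j}V|\psi_j\rangle$,
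$$\Big\|\Theta^{1/2}\sum_jK_j(I-\Pi_j)\chi_j\Big\|\le\sqrt{\eta/L}\sum_j\sqrt{\pi_j}\le\sqrt\eta,$$
$$\Big\|\Theta^{1/2}\sum_jK_j\Pi_j\chi_j\Big\|^2\le\sum_j\pi_j\operatorname{Tr}\Pi_j\rho_j.$$
By (12), the last sum is at least $\operatorname{Tr}\Theta\rho-3\sqrt\eta$.

Use the tests $\Pi_j$. Discard ranks of probability below $\eta/L$, which loses at most $\eta$, and condition on the remaining rank with the best conditional value. The change of tests and the conditioning each weaken the constraints by a factor of at most $L/\eta$. ∎

**Lemma 3.** Suppose a flat family of value $y$ is feasible for $r$. Then:

(a) $F_{\mathcal N}(r)\ge y/(\kappa\ell^2)$.

(b) $F_{\mathcal N}\big(r-(6+\log(1/\eta))\mathbf 1\big)\ge y-2\eta$ for $0<\eta<1$.

*Proof.* Set $\eta=1$ in part (a). Assume first that $\eta2^u\le D$.

*The encoder.* Let $K$ be the largest power of two with $K^2\le\eta2^uD$, or $K=1$ if there is none. Put
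$$M=\max\{1,\lfloor\eta2^vD/K^2\rfloor\}.$$
Since $K\le D$, we may identify $A$ with $RT_B$, where $|R|=K$ and $|T_B|=D/K$. To each of $M$ messages assign a letter $x_m$ and a unitary $U_m$ on $A$. Alice can prepare $U_m|\psi_{x_m}\rangle$ by an isometry on $A_1T_A$. This code has coordinates
$$\Big(\log (MK^2),\ \log\frac{K^2}D,\ \log\frac{MK^2}D\Big)\ge r-(2+\log(1/\eta))\mathbf 1.\tag{13}$$

Write $\hat\rho_m=U_m\rho_{x_m}U_m^\dagger$ and $\hat\Theta_m=U_m\Theta_{x_m}U_m^\dagger$. By the Choi correspondence, any operators $T_m\ge0$ on $RT_BB$ with $\sum_m\operatorname{Tr}_RT_m\le I/K$ define a decoder of fidelity at least $M^{-1}\sum_m\operatorname{Tr}T_m\hat\rho_m$.

*The decoder for (a).* We first show, for each $x$ and Haar-distributed $U$, that
$$\mathbb E\,\big\|K\operatorname{Tr}_R[U\Theta_xU^\dagger]\big\|\le\kappa\ell.\tag{14}$$
Let $X_i=(\langle i|_A\otimes I_B)\Theta_x^{1/2}$. For a matrix $W$ on $A$ define
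$$Y(W)=\sum_{j,k,i}W_{(j,k),i}\,|k\rangle_{T_B}\langle j|_R\otimes X_i.$$
Then $Y(W)Y(W)^\dagger=\operatorname{Tr}_R[W\Theta_xW^\dagger]$. If $W$ has independent complex Gaussian entries of variance $1/D$, then
$$\mathbb EYY^\dagger=\frac KD\,I\otimes\Theta_{x,B}\le\frac IK,\qquad\mathbb EY^\dagger Y=\frac1K\,I\otimes\Theta_x\le\frac IK.$$
The first inequality uses (11) when $K>1$, and $\Theta_{x,B}\le DI$ when $K=1$. By (F1), $\mathbb E\|Y(W)\|^2\le\kappa\ell/K$.

In the polar decomposition $W=U|W|$, the unitary is Haar-distributed and independent of $|W|$, and $\mathbb E|W|=\gamma I$. The expected normalized traces of $|W|^2$ and $|W|^4$ are $1$ and $2$, so Hölder's inequality gives $\gamma^2\ge1/2$. Since $Y$ is linear, Jensen's inequality gives $\gamma^2\,\mathbb E\|Y(U)\|^2\le\mathbb E\|Y(W)\|^2$. This proves (14).

Put $G_m=K\operatorname{Tr}_R\hat\Theta_m$. Independently for each $m$, draw $x_m$ from $p$, and then draw $U_m$ from Haar measure conditioned on $\|G_m\|\le\kappa\ell$. By (14), $\kappa$ can be chosen so that this event has probability at least $1/2$ for every $x_m$. Hence
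$$\sum_{m\ge2}\mathbb EG_m\le2(M-1)\frac{K^2}D2^{-v}I\le2I.$$
By (F2), $\mathbb E\|\sum_{m\ge2}G_m\|\le\kappa\ell^2$.

Take $T_m=\hat\Theta_m/\Lambda$, where $\Lambda=\max\{1,\|\sum_mG_m\|\}$. We have $\Lambda\le\kappa\ell+\|\sum_{m\ge2}G_m\|$, and the right side is independent of $x_1$. By symmetry and Jensen's inequality, the expected fidelity is at least
$$\mathbb E\,\frac{\operatorname{Tr}\Theta_{x_1}\rho_{x_1}}\Lambda\ge\frac y{\kappa\ell^2}.$$
Append three copies of the code in Lemma 1(ii), and apply (13) and Lemma 1(i).

*The decoder for (b).* Now draw $x_m$ from $p$ and $U_m$ from Haar measure, all independently. Let
$$S=K\,I_R\otimes\sum_m\operatorname{Tr}_R\hat\rho_m,\qquad T_m=S^{-1/2}\hat\rho_mS^{-1/2}.$$
Expanding $\|S^{-1/4}\hat\rho_1S^{-1/4}-S^{1/4}\hat\Theta_1S^{1/4}\|_2^2\ge0$ and using $\hat\Theta_1\le I$ gives
$$\operatorname{Tr}T_1\hat\rho_1\ge2\operatorname{Tr}\hat\Theta_1\hat\rho_1-\operatorname{Tr}\hat\Theta_1S.\tag{15}$$
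The terms with $m\ne1$ contribute at most $(M-1)K^22^{-v}/D\le\eta$ to $\mathbb E\operatorname{Tr}\hat\Theta_1S$.

The term with $m=1$ in $S$ is $\sum_PP\hat\rho_1P^\dagger$, summed over the $K^2$ Weyl operators on $R$. The identity contributes $y$. Every other $P$ is traceless, and so
$$\mathbb E_U\,(U^\dagger PU)\rho(U^\dagger PU)^\dagger=\frac{D\,I_A\otimes\rho_B-\rho}{D^2-1}.$$
These terms are absent if $K=1$. Otherwise they contribute at most $K^22^{-u}/D\le\eta$ in total. Thus (15) has expectation at least $y-2\eta$, and (13) and Lemma 1(i) give (b).

*The case $\eta2^u>D$.* By (1), $\Theta_x\le D2^{-u}I$. In (b) this gives $y<\eta$, and there is nothing to prove. In (a), put $j=u-\log D$. The tests $2^j\Theta_x$ are feasible for $r-j\mathbf 1$ and have value $2^jy$. Apply the construction above to them, and append $\lceil j/2\rceil$ further copies of the code in Lemma 1(ii). ∎

Parts (a) of Lemmas 2 and 3 give the lower bound in (7). Parts (b), with $(\eta/6)^2$ in place of $\eta$, give (8).

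## 6 Catalytic converse proof

We show that every code yields a family that is feasible for its coordinates and whose value is its fidelity.

Let $x=(m,l,j)$, where $j$ indexes the Kraus operators of the encoder for message $m$ and output letter $l$. Let $p_x$ be the probability of $x$. Let $\psi_x$ be the resulting pure state on $AA'$, with $A=RS_AA_2T_B$.

Given $l$, Bob applies an instrument $\{\mathcal D_{m|l}\}_m$. Put
$$\Theta_x=\mathcal D_{m|l}^\dagger(\Phi_K\otimes\Phi_J),\qquad\Lambda_{m|l}=\mathcal D_{m|l}^\dagger(I).$$
The value of this family is the fidelity of the code, and $\sum_m\Lambda_{m|l}=I_{A_2T_BB}$.

We have $\Theta_{x,B}=\operatorname{Tr}_{A_2T_B}\Lambda_{m|l}/(KJ)$ and $\sum_jp_{(m,l,j)}\le1/M$. Therefore
$$\Theta_{x,B}\le\frac{\tilde K\tilde J}{KJ}I,\qquad\sum_xp_x\Theta_{x,B}\le\frac{\tilde M\tilde K\tilde J}{MKJ}I.$$
These are (5) and (6).

For (4), let $\Theta_{ml}'=\mathcal D_{m|l}^\dagger(\Phi_K\otimes I_{S_B})$. Then $\Theta_x\le\Theta_{ml}'\otimes I_{S_A}$ and $\operatorname{Tr}_R\Theta_{ml}'=\Lambda_{m|l}/K$.

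Alice does not act on $RT_B$. Hence the $RT_B$ marginal of $\theta_{ml}=\sum_jp_x\operatorname{Tr}_{S_A}\psi_{x,A}$ is at most $I/(MK\tilde J)$. By (1), $\theta_{ml}\le\tilde KI/(MK\tilde J)$. For every state $\sigma$ on $B$, it follows that
$$\sum_xp_x\operatorname{Tr}\Theta_x(\psi_{x,A}\otimes\sigma)\le\frac{\tilde K}{MK^2\tilde J}\sum_{m,l}\operatorname{Tr}\Lambda_{m|l}(I_{A_2T_B}\otimes\sigma)=\frac{\tilde M\tilde K^2}{MK^2}.$$
This is (4). Larger net amounts give larger coordinates, and $f_{\mathcal N}$ is nonincreasing. This proves the upper bound in (7) and completes Theorem 1. ∎

## 7 The Rényi dynamic capacity formula

The link between Theorems 1 and 2 is the quantity
$$W_s(\mathcal N)=\sup_{r\in\mathbb R^3}2^{s\cdot r}f_{\mathcal N}(r).$$
It is at least one, because $f_{\mathcal N}(0)=1$.

**Lemma 4.** For each $s\in\mathcal S$ there is a constant $\kappa_s$ such that every channel satisfies
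$$W_s(\mathcal N)\le Z_s(\mathcal N)\le\kappa_s\ell^{10}W_s(\mathcal N).$$

*Proof of the first inequality.* Fix a family of value $y$ feasible for $r$, and a number $Z>Z_s(\mathcal N)$. Choose $\sigma$ and states $\tau_x$ so that $X_x=Z^{-1/2}\Gamma_x\rho_x^{1/2}$ has $\|X_x\|_{2\alpha}\le1$. Write $X_x=U_x|X_x|$. For $z\in\mathbb C^3$ define
$$Y_x(z)=\big(\psi_{x,A}^{z_1/2}\otimes\sigma^{(z_1+z_3)/2}\tau_x^{z_2/2}\big)\,U_x|X_x|^{\alpha(1-z_1-z_2-z_3)},$$
$$g(z)=\bigoplus_x\sqrt{p_x}\,\Theta_x^{1/2}Y_x(z).$$
The function $g$ is entire, is bounded when $\operatorname{Re}z$ is bounded, and has $\|g(s)\|_2^2=y/Z$.

If $\operatorname{Re}z=0$, then $\|g(z)\|_2^2\le1$. If $\operatorname{Re}z$ is the first, second or third unit vector, then $Y_x(z)Y_x(z)^\dagger$ is bounded above by, respectively,
$$\psi_{x,A}\otimes\sigma,\qquad I\otimes\tau_x',\qquad I\otimes\sigma,$$
where $\tau_x'$ is a unitary conjugate of $\tau_x$. Constraints (4)–(6) then bound $\|g(z)\|_2^2$ by $2^{-r_1}$, $2^{-r_2}$ and $2^{-r_3}$.

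By the three-lines theorem, $\log\sup_{\operatorname{Im}z}\|g(z)\|_2$ is convex in $\operatorname{Re}z$. Hence $y/Z\le2^{-s\cdot r}$.

*Proof of the second inequality.* We proceed in three steps.

*Step 1: duality.* Fix $r$ and write $f=f_{\mathcal N}$. Families satisfying (5) are closed under mixing, and zero tests satisfy all constraints strictly. Lagrange duality therefore gives multipliers $X_1,X_3\ge0$ for (4) and (6).

For each pure $\psi$, with $\rho=\mathcal N(\psi)$, a second application gives a multiplier $X_2\ge0$ for (5). Every test $\Theta$ then satisfies
$$\operatorname{Tr}\Theta\big(\rho-\psi_A\otimes X_1-I\otimes(X_2+X_3)\big)+\sum_i2^{-r_i}\operatorname{Tr}X_i\le f(r).$$
Taking $\Theta=0$ shows that $\xi_i(r)=2^{-r_i}X_i/f(r)$ has trace at most one. Only $\xi_2$ depends on $\psi$.

*Step 2: choice of $\sigma$ and $\tau$.* Put $a_0=(4|A'||B|)^{-1/(1-s_1)}$. Let $\mathcal G$ consist of the integer points $r$ with $|r_i|\le1+\log(4|A'||B|/a_0)$ for all $i$. Then $|\mathcal G|=O_s(\ell^3)$.

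Average $\xi_1(r)$ and $\xi_3(r)$ over $\mathcal G$, enlarge the average to a state, and mix it equally with $I/|B|$. Round the eigenvalues up to powers of two and normalize. Call the result $\sigma$.

Given $\psi$, construct $\tau$ in the same way from the $\xi_2(r)$, after pinching them by the eigenspaces of $\sigma$. Then $\sigma$ and $\tau$ commute. Each is at least $I/(4|B|)$ and has $O(\ell)$ distinct eigenvalues. For $r\in\mathcal G$ and any test supported in one eigenspace of $I\otimes\sigma$, Step 1 gives
$$\operatorname{Tr}\Theta\rho\le f(r)\Big(1+8|\mathcal G|\operatorname{Tr}\Theta\big(2^{r_1}\psi_A\otimes\sigma+2^{r_2}I\otimes\tau+2^{r_3}I\otimes\sigma\big)\Big).\tag{16}$$

*Step 3: the norm.* Let $\Pi_0$ project onto the eigenvalues of $\psi_A$ that are at most $a_0$. Then
$$\|\Gamma\Pi_0\rho^{1/2}\|_{2\alpha}^2\le\|\Gamma\Pi_0\rho^{1/2}\|_2^2\le|A'|a_0^{1-s_1}(4|B|)^{|s|}\le1.$$
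Split the rest of $AB$ by $O_s(\ell^3)$ joint spectral projectors $\Pi$. On each, $\psi_A$ has spectrum in a dyadic interval $(a_1/2,a_1]$, while $\tau=a_2$ and $\sigma=a_3$. Put $w=a_1^{s_1}a_2^{s_2}a_3^b$, so that $\|\Gamma\Pi\|^2\le2/w$.

Let $\lambda_k$ be the $k$th largest nonzero eigenvalue of $\Pi\rho\Pi$. In (16), let $\Theta$ project onto the first $k$ eigenvectors, and take
$$r=\big(\lfloor-\log(ka_1a_3)\rfloor,\ \lfloor-\log(ka_2)\rfloor,\ \lfloor-\log(ka_3)\rfloor\big)\in\mathcal G.$$
This gives
$$k\lambda_k\le25|\mathcal G|f(r)\le25|\mathcal G|W_s2^{-s\cdot r}\le50|\mathcal G|W_s\,w\,k^{|s|}.$$
Thus $\lambda_k\le50|\mathcal G|W_s\,w\,k^{-1/\alpha}$. Since $\sum_k1/k=O(\ell)$, we obtain $\|\Gamma\Pi\rho^{1/2}\|_{2\alpha}^2=O_s(\ell^4)W_s$.

The triangle inequality over all the projectors gives
$$\|\Gamma\rho\Gamma^\dagger\|_\alpha=\|\Gamma\rho^{1/2}\|_{2\alpha}^2=O_s(\ell^{10})W_s.$$
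The state $\sigma$ does not depend on $\psi$, so the lemma follows. ∎

*Proof of Theorem 2, apart from the zero set.* Write $f_n=f_{\mathcal N^{\otimes n}}$. Tensor products of families, and rescaling of tests, give
$$f_{n+k}(r+r')\ge f_n(r)f_k(r'),\qquad f_n(r+t\mathbf 1)\ge2^{-t}f_n(r)\quad(t\ge0).\tag{17}$$
By Fekete's lemma, $-\frac1n\log f_n(nr)$ converges to its infimum. By (7), the limit is $\zeta(r)$, and the bound for every $n$ follows.

The function $\zeta$ is nonnegative and nondecreasing, with $\zeta(0)=0$. By (17), it is midpoint convex and satisfies $\zeta(r+t\mathbf 1)\le\zeta(r)+t$. It is therefore continuous and convex, and all its subgradients satisfy $s\ge0$ and $|s|\le1$.

For $s\in\mathcal S$, its convex conjugate is
$$\zeta^*(s)=\sup_n\tfrac1n\log W_s(\mathcal N^{\otimes n})=\lim_n\tfrac1n\log W_s(\mathcal N^{\otimes n})=G_s(\mathcal N).$$
The second equality uses (17) and the third uses Lemma 4. In particular, (10) is at most $\zeta(r)$.

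If $s$ is a subgradient at $r$ and $0<\theta<1$, then $\theta s\in\mathcal S$. Convexity of $\zeta^*$ and $\zeta^*(0)=0$ give $\theta s\cdot r-\zeta^*(\theta s)\ge\theta\zeta(r)$. Letting $\theta\uparrow1$ proves (10). ∎

### 7.1 The zero set of the exponent

The direct part of [1] and continuity show that $\zeta$ vanishes on $\mathcal C(\mathcal N)$. Since the region is closed, the next lemma completes Theorem 2.

**Lemma 5.** For every channel and $\delta>0$ there is $\varepsilon>0$ such that $\zeta(r)<\varepsilon$ implies $r-\delta\mathbf 1\in\mathcal C(\mathcal N)$.

*Proof.* Suppose $\zeta(r)<\varepsilon$, with $\varepsilon$ small, and take $n$ large. Lemma 2(a) gives a flat family for $\mathcal N^{\otimes n}$, feasible for $nr$, with value $y\ge2^{-n\zeta(r)-o(n)}$. Let $D,u,v$ be as in (11), and put $\chi_x=V^{\otimes n}|\psi_x\rangle$.

Eigenvalues of $\rho_x$ below $y/(2|A'|^n|B|^n)$ contribute at most $y/2$ to the value. The others lie in $O(n)$ dyadic intervals. Hence one interval $(\lambda/2,\lambda]$, common to all $x$, contributes some $a\ge2^{-\varepsilon n}$.

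Let $\Pi_x$ be the corresponding Schmidt projector of $\chi_x$ on $E^n$, and put $\phi_x=\Theta_x\Pi_x\chi_x$. Then
$$\|\phi_x\|\le1,\qquad\sum_xp_x\langle\chi_x|\phi_x\rangle=a,\qquad\phi_{x,AB^n}\le\lambda\Theta_x.$$
Project away from $\phi_x$ the eigenspaces of $\phi_{x,A}$ with eigenvalue above $4/(a^2D)$. Their total dimension is at most $a^2D/4$. Since $\chi_{x,A}=I/D$, each overlap changes by at most $a/2$. The new vectors satisfy
$$\phi_{x,A}\le\frac{4I}{a^2D},\qquad\phi_{x,B^n}\le\lambda2^{-u}I,\qquad\sum_xp_x\phi_{x,B^n}\le\lambda2^{-v}I,\qquad\operatorname{rank}\phi_{x,E^n}\le\frac2\lambda.\tag{18}$$
With $P=(VV^\dagger)^{\otimes n}$, they also satisfy $\sum_xp_x\|P\phi_x\|^2\ge a^2/4$.

By (F4), a multilinear polynomial $\tilde P$ of degree at most $\kappa\sqrt\varepsilon\,n$ in the commuting reflections $2V_iV_i^\dagger-I$ satisfies $\|\tilde P-P\|\le2^{-2\varepsilon n}$. Its coefficients have modulus at most two, since they are Fourier coefficients of a function bounded by two.

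Expanding a reflection in the Weyl basis of $B$ writes it as a sum of $|B|^2$ tensor products of contractions. Therefore
$$\tilde P=\sum_{k=1}^NL_k\otimes L_k',$$
with contractions on $B^n$ and $E^n$. Counting monomials shows that $\limsup_n\frac1n\log N$ tends to zero with $\varepsilon$.

Let $\Omega$ and $\tilde\Omega$ be the normalizations of
$$\sum_xp_x|x\rangle\langle x|\otimes P|\phi_x\rangle\langle\phi_x|P\qquad\text{and}\qquad\sum_xp_x|x\rangle\langle x|\otimes\tilde P|\phi_x\rangle\langle\phi_x|\tilde P.$$
The second operator has trace at least $a^2/16$, and $\|\Omega-\tilde\Omega\|_1=O(2^{-\varepsilon n})$. By Cauchy–Schwarz,
$$\tilde P|\phi\rangle\langle\phi|\tilde P\le N\sum_k(L_k\otimes L_k')|\phi\rangle\langle\phi|(L_k\otimes L_k')^\dagger.$$
Thus $\tilde P$ enlarges the first three bounds in (18) by a factor of at most $N^2$. It enlarges the rank by a factor of at most $N$. With $\gamma=\log(64N^2/a^4)$, the state $\tilde\Omega$ therefore satisfies
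$$H(A|X)\ge\log D-\gamma,\qquad H(B^n|X)\ge u-\log\lambda-\gamma,$$
$$H(B^n)\ge v-\log\lambda-\gamma,\qquad H(E^n|X)\le-\log\lambda+\gamma.$$
By the Alicki–Fannes inequality, the same bounds hold for $\Omega$ up to $o(1)$.

The state $\Omega$ is the image under $V^{\otimes n}$ of a pure-state ensemble. For such a state, the three quantities in (3) are
$$H(A|X)+H(B^n)-H(E^n|X),\qquad H(B^n|X)-H(E^n|X),\qquad H(B^n)-H(E^n|X).$$
The $i$th is at least $nr_i-2\gamma-o(1)$. Choosing $\varepsilon$ small makes $\limsup_n2\gamma/n<\delta$. ∎

### 7.2 Special cases of the formula

On the three coordinate axes, $|s|^{-1}\log Z_s$ reduces to known sandwiched Rényi quantities of order $\alpha$.

1. If only $s_1$ is nonzero, it is the mutual information of the channel. With free entanglement only this axis contributes to (10), in agreement with [5].
2. If only $s_2$ is nonzero, it is the coherent information of the channel.
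3. If only $s_3$ is nonzero, it is the Holevo information, written as a divergence radius. Here the norm in (19) below is convex in the input, so pure inputs suffice.

At the origin, the formula recovers the regularized quantum dynamic capacity formula of [1]. By (3), the latter is
$$D^{\mathrm{reg}}_{\lambda,\mu}(\mathcal N)=\sup_{r\in\mathcal C(\mathcal N)}(r_1+\lambda r_2+\mu r_3).$$

**Corollary 1.** For $\lambda,\mu\ge0$,
$$\lim_{t\downarrow0}t^{-1}G_{t(1,\lambda,\mu)}(\mathcal N)=D^{\mathrm{reg}}_{\lambda,\mu}(\mathcal N).$$

*Proof.* Put $s=(1,\lambda,\mu)$. Then $t^{-1}G_{ts}=\sup_r\{s\cdot r-\zeta(r)/t\}\ge D^{\mathrm{reg}}_{\lambda,\mu}$.

Given $r$, let $\Delta\ge0$ be least with $r-\Delta\mathbf 1\in\mathcal C(\mathcal N)$, so that $s\cdot r\le D^{\mathrm{reg}}_{\lambda,\mu}+|s|\Delta$. If $\Delta\ge2\delta$, then Lemma 5 and convexity give $\zeta(r)\ge\varepsilon\Delta/(2\delta)$. For small $t$, the supremum is therefore at most $D^{\mathrm{reg}}_{\lambda,\mu}+2\delta|s|$. Let $\delta\downarrow0$. ∎

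## 8 Single-letter exponent for channels with a classical–quantum complement

Suppose that the complement of $\mathcal N$ has the form $\rho\mapsto\sum_x\langle x|\rho|x\rangle\,\omega_x$ for an orthonormal basis $\{|x\rangle\}$. Equivalently, $B=\bigoplus_xB_x$ and $V|x\rangle\in B_x\otimes E$. Generalized dephasing channels and the phase-erasure channel are examples.

**Theorem 3.** If $\mathcal N$ has a classical–quantum complement, then
$$Z_s(\mathcal N\otimes\mathcal M)=Z_s(\mathcal N)\,Z_s(\mathcal M)$$
for every finite-dimensional channel $\mathcal M$ and every $s\in\mathcal S$. In particular, (10) holds with $G_s(\mathcal N)=\log Z_s(\mathcal N)$.

The case $s=0$ is trivial, so assume $s\ne0$. We first rewrite (9). Define the completely positive map
$$\mathcal E_{\sigma,\tau}(X)=\operatorname{Tr}_B\big[\tau^{-s_2/2}\sigma^{-b/2}\,VXV^\dagger\,\sigma^{-b/2}\tau^{-s_2/2}\big].$$
The $AB$ and $E$ marginals of $\Gamma V|\psi\rangle$ have the same nonzero spectrum. Hence, with $\rho$ ranging over states on $A'$,
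$$Z_s(\mathcal N)=\inf_\sigma\sup_\rho\inf_\tau\big\|\mathcal E_{\sigma,\tau}(\rho^{1-s_1})\big\|_\alpha.\tag{19}$$

The norm equals the maximum of $\operatorname{Tr}\omega^{|s|}\mathcal E_{\sigma,\tau}(\rho^{1-s_1})$ over states $\omega$ on $E$. This trace is concave in $\omega$ and convex in $\tau$, so Sion's theorem exchanges the two optimizations. Put $t=1/(1+s_2)$. The reverse Hölder identity $\inf_\tau\operatorname{Tr}\tau^{-s_2}X=\|X\|_t$ then gives
$$\inf_\tau\big\|\mathcal E_{\sigma,\tau}(\rho^{1-s_1})\big\|_\alpha=\max_\omega\big\|\sigma^{-b/2}Y_{\rho,\omega}\,\sigma^{-b/2}\big\|_t,\tag{20}$$
where $Y_{\rho,\omega}=\operatorname{Tr}_E[\omega^{|s|}V\rho^{1-s_1}V^\dagger]$.

**Lemma 6.** Any two channels satisfy $Z_s(\mathcal N\otimes\mathcal M)\ge Z_s(\mathcal N)Z_s(\mathcal M)$.

*Proof.* Let $\mathcal Y$ be the compact set of operators $Y_{\rho,\omega}$, and let $h(\sigma,Y)=\operatorname{Tr}(\sigma^{-b/2}Y\sigma^{-b/2})^t$. By (20),
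$$Z_s(\mathcal N)^t=\inf_\sigma\max_{Y\in\mathcal Y}h(\sigma,Y).\tag{21}$$
The set $\mathcal Y$ for a product channel contains all products $Y\otimes Y'$. This settles the case $b=0$.

Let $b>0$. Since $\mathcal Y$ contains a positive multiple of $\mathcal N(I)$, the maximum in (21) diverges as $\sigma$ becomes singular. An invertible minimizer $\sigma$ therefore exists.

By (F3), $h$ is convex in $\sigma$. Its gradient is jointly continuous, as the formula below shows. The subdifferential of the maximum is thus the convex hull of the gradients at maximizing $Y$. Hence there is a finite distribution of maximizers for which $\sigma$ is a stationary point of $\mathbb E\,h(\cdot,Y)$ on the set of states.

Put $K=\sigma^{-b/2}$ and $H=\mathbb E(KYK)^t$. The derivative of $\mathbb E\,h$ is
$$t\operatorname{Tr}H(\dot KK^{-1}+K^{-1}\dot K).$$
In an eigenbasis of $\sigma$, the bracket has entries $c_{ij}\dot\sigma_{ij}$, with $c_{ij}<0$ and $c_{ii}=-b/\sigma_i$. Stationarity is therefore equivalent to $H\propto\sigma$.

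This condition is preserved under tensor products. Thus $\sigma\otimes\sigma'$ is stationary for the product of the distributions chosen for $\mathcal N$ and $\mathcal M$. By convexity it minimizes the corresponding average, whose value there is $Z_s(\mathcal N)^tZ_s(\mathcal M)^t$. That average is a lower bound on the maximum in (21) for the product channel. ∎

*Proof of Theorem 3.* It remains to prove the upper bound. The maximum in (21) for $\mathcal N$ is convex in $\sigma$ and invariant under the phases $\bigoplus_xe^{i\theta_x}I_{B_x}$. We may therefore choose an optimal $\sigma$ that is block diagonal. Let $\sigma'$ be optimal for $\mathcal M$, and fix $\varepsilon>0$.

For a joint input $\rho$, write
$$\langle x|\rho^{1-s_1}|x\rangle=(P_0(x)\rho_x)^{1-s_1},$$
where the $\rho_x$ are states on the input of $\mathcal M$. Pinching contracts the $1/(1-s_1)$-norm, so $\sum_xP_0(x)\le1$. Choose a probability distribution $P\ge P_0$, and regard it as a diagonal input to $\mathcal N$.

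By (19), there are states $\tau$ and $\tau_x'$ with
$$\|\mathcal E^{\mathcal N}_{\sigma,\tau}(P^{1-s_1})\|_\alpha\le Z_s(\mathcal N)+\varepsilon,\qquad\|\mathcal E^{\mathcal M}_{\sigma',\tau_x'}(\rho_x^{1-s_1})\|_\alpha\le Z_s(\mathcal M)+\varepsilon.$$
The first operator depends only on the diagonal blocks of $\tau^{-s_2}$. By the operator Jensen inequality, pinching $\tau$ does not increase these blocks. So we may assume $\tau=\bigoplus_x\tau_x$.

For the product channel, use the states $\sigma\otimes\sigma'$ and $\bigoplus_x\tau_x\otimes\tau_x'$. Both are block diagonal, so terms with $x\ne x'$ vanish under the partial trace. The operator in (19) becomes
$$\sum_xP_0(x)^{1-s_1}\,\mathcal E^{\mathcal N}_{\sigma,\tau}(|x\rangle\langle x|)\otimes\mathcal E^{\mathcal M}_{\sigma',\tau_x'}(\rho_x^{1-s_1}).$$
By $P_0\le P$ and (F5), its norm is at most $(Z_s(\mathcal N)+\varepsilon)(Z_s(\mathcal M)+\varepsilon)$. Let $\varepsilon\downarrow0$. Induction on the number of uses gives the last assertion. ∎

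## 9 The exponent of a dephasing channel

**Theorem 4.** A generalized dephasing channel, with $V|x\rangle=|x\rangle|e_x\rangle$, has
$$G_s=\log\inf_\sigma\max_P\Big\|\sum_x\sigma(x)^{-s_1-s_3}P(x)^{1-s_1-s_2}|e_x\rangle\langle e_x|\Big\|_{1/(1-|s|)},\tag{22}$$
where $\sigma$ and $P$ are probability distributions.

For the qubit channel $\Delta_p$, which multiplies off-diagonal entries by $1-p$,
$$G_s(\Delta_p)=s_1+s_3+(1-|s|)\max_{0\le\nu\le1/2}\log\Big(\gamma_+^{1/(1-|s|)}+\gamma_-^{1/(1-|s|)}\Big),\tag{23}$$
where
$$\gamma_\pm=\tfrac12\Big(u+v\pm\sqrt{(u-v)^2+4uv(1-p)^2}\Big),\qquad u=\nu^{1-s_1-s_2},\qquad v=(1-\nu)^{1-s_1-s_2}.$$

*Proof.* The proof of Theorem 3, with $\mathcal M$ trivial, shows that diagonal $\sigma$ and diagonal inputs $P$ suffice. Put $z_x=\sigma(x)^{-b}\langle e_x|\omega^{|s|}|e_x\rangle$. The norm on the right of (20) is then the $t$-quasinorm of the vector $(P(x)^{1-s_1}z_x)_x$.

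Since $1/t=(1-s_1)+(s_1+s_2)$, Hölder's inequality and its equality case give
$$\max_P\big\|(P(x)^{1-s_1}z_x)_x\big\|_t=\|z\|_{1/(s_1+s_2)}=\max_P\sum_xP(x)^{1-s_1-s_2}z_x.$$
Maximizing over $\omega$ proves (22).

For $\Delta_p$, bit-flip covariance and convexity in (21) allow uniform $\sigma$. Since $\langle e_0|e_1\rangle=1-p$, the eigenvalues of $u|e_0\rangle\langle e_0|+v|e_1\rangle\langle e_1|$ are $\gamma_\pm$. This gives (23). ∎

Let $H_2$ be the binary entropy, and let $\gamma$ be the value of $\gamma_+$ at $s=0$. For fixed $\nu$, the first-order term of (23) in $s$ is
$$s_1\big(1+H_2(\nu)-H_2(\gamma)\big)+s_2\big(H_2(\nu)-H_2(\gamma)\big)+s_3\big(1-H_2(\gamma)\big).$$
Its three coefficients are the three bounds on the dephasing region found in [1].

## 10 Conclusion

The three inequalities of the dynamic capacity theorem have one-shot forms that control the optimal fidelity of every finite-dimensional channel, at every rate triple and with unrestricted catalysts. They yield the exact strong converse exponent. The capacity region is its zero set, and the regularized dynamic capacity formula is the directional derivative of its convex conjugate at the origin.

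We have removed the regularization only for channels with a classical–quantum complement. General Hadamard channels and erasure channels also have single-letter regions [1], and we leave open whether their exponents are single-letter. For Hadamard channels, the obstacle is that the weights in $\mathcal E_{\sigma,\tau}$ need not preserve the entanglement-breaking property of the complement. A second question is to extract second-order rates from $f_{\mathcal N^{\otimes n}}$, which by (8) describes the trade-off to within $O(\log n)$.
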